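# Secure Distributed Hypothesis Testing with One Bit per Client

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure distributed hypothesis testing, each of $n$ clients holds one sample from an unknown distribution and sends one message to a server. The server must identify the class of the distribution and learn nothing more about it. The known solution for general classes runs a test inside a private simultaneous messages protocol and uses superlinear communication. We show that, for any two classes over a finite domain that can be tested at all, one bit per client and a linear-length key give exponentially small correctness and privacy errors. The scheme also withstands collusion. The view of a server that colludes with $t$ clients can be simulated from the class, their $t$ samples, and an expected $\gamma t$ further samples, for any fixed $\gamma>0$ and $t$ up to a constant fraction of $n$. Finally, for classes bounded away from the boundary of the simplex, a constant number of bits per client attains the error of the best centralized test up to a factor $1+o(1)$, with exponentially small privacy error.

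## I. Introduction

Consider sensors that observe independent samples from a distribution $\mu$, and a server that must decide whether $\mu$ lies in a class $\mathcal H_0$ or a class $\mathcal H_1$. Without a privacy requirement, one bit from each sensor makes the error exponentially small. These bits typically reveal much more about $\mu$ than its class.

Kurri, Narayanan, Prabhakaran and Sahasranand [1] introduced *secure distributed hypothesis testing* (SDHT), in which the law of the messages must be nearly constant on each class. They showed that this can be impossible unless the clients share a key that is hidden from the server. They also showed that a one-bit key suffices for testing two distributions against one. For arbitrary classes over a domain $\mathcal X$, they evaluate a centralized test with a private simultaneous messages (PSM) protocol, using $n^{O(|\mathcal X|)}$ bits of communication and key.

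This leaves two basic questions. Must privacy increase the order of the communication? And can privacy be kept when the server colludes with some clients and obtains their keys? The second question is raised explicitly in [1].

Better protocols for the usual test cannot settle the first question. The natural test of $\{\mathrm{Ber}(p):p\le 0.3\}$ against $\{\mathrm{Ber}(p):p\ge0.7\}$ is majority, and every perfect PSM protocol for majority sends $(1-o(1))n\log n$ bits [2].

### Our Contributions

We answer both questions for all classes that can be tested, including infinite ones.

First, one bit per client and $O(n)$ key bits give correctness and privacy errors $2^{-\Omega(n)}$. Error $\varepsilon$ therefore costs $O(\log(1/\varepsilon))$ samples, communication and key. For the Bernoulli classes above, all three orders are optimal.

Second, the scheme can be run with a short individual key for each client, and it then tolerates collusion. As observed in [1], a coalition of $t$ clients necessarily reveals what $t$ samples reveal. We match this bound within a factor of three, up to an exponentially small term.

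Third, with a constant number of bits per client, exponentially strong privacy costs essentially nothing in the probability of error, even compared with a server that sees all the samples.

The main idea is as follows. A random codeword with added noise is decodable when the noise is weak, and is almost exactly uniform when the noise is strong. The clients send eight noisy codewords, each associated with a secret *center* in $[0,1)$. The noise level of a word depends only on the distance between its center and a scalar statistic $f(\mu)$. Words with distant centers look uniform, and words with nearby centers reveal the class. The server can also measure the noise in the latter words, and so learns how far their centers are from $f(\mu)$. But the centers form a randomly rotated grid, so the law of these distances does not depend on $\mu$.

### Related Work

Decentralized detection with finite-valued messages is surveyed in [3]. PSM protocols were introduced in [4], [5], and the general scheme of [1] uses the protocol of Eriguchi and Shinagawa [6]. For one-bit inputs, the best upper bounds we know are $n\,2^{O((\log\log n)^2)}$ for symmetric functions [7] and $O(n\log^3n\log\log n)$ for majority [2]. Superlinear lower bounds appear in [2], [8]. These results concern privacy for every input string. Our schemes avoid the lower bounds because they protect only the distribution of i.i.d. inputs. Non-interactive secure computation [9], suggested in [1] as a route to collusion resistance, also gives worst-case guarantees, and we do not use it.

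Several ingredients are classical. Hiding a codeword in noise underlies wiretap coding and channel resolvability [10], [11]. The random rotation is a form of dithering [12]. Guessing the inputs of a group and revealing only a parity is a familiar device in communication complexity. Our third result also uses ramp secret sharing from random codes [13], conditional disclosure of secrets [14], and expander graphs [15].

### Notation

Logarithms are to base 2. We write $d_{\rm TV}$ for total variation distance, $\mathrm{KL}$ for relative entropy, $h$ for binary entropy, and $\|\cdot\|$ for the Euclidean norm. A *sign* is an element of $\{\pm1\}$, and vectors of signs are multiplied coordinatewise. Constants may depend on the classes and on the fixed parameters of a statement, but not on $n$ or $\mu$.

## II. Problem Statement

Let $\mathcal H_0,\mathcal H_1$ be nonempty sets of distributions on a finite set $\mathcal X$. Client $i$ observes $X_i$, where $X_1,\dots,X_n$ are i.i.d. according to some $\mu\in\mathcal H_0\cup\mathcal H_1$.

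**Definition 1.** The classes are *separated* if $\inf\{d_{\rm TV}(\mu,\nu):\mu\in\mathcal H_0,\nu\in\mathcal H_1\}>0$. The *centralized error* is
$$\varepsilon_n^*=\min_{D:\mathcal X^n\to\{0,1\}}\ \max_{b\in\{0,1\}}\ \sup_{\mu\in\mathcal H_b}\mathbb P[D(X^n)\ne b].$$

Without separation, $\varepsilon_n^*\ge1/2$ for every $n$. With separation, comparing the empirical distribution to the two classes shows that $\varepsilon_n^*\to0$.

**Definition 2 ([1]).** The clients share a key $K$, uniform on a finite set $\mathcal K$ and independent of the samples. Client $i$ sends a message $Y_i$ through a channel $W_{Y_i|X_i,K}$, and the server applies a deterministic detector to $Y^n$. Let $P^\mu_{Y^n}$ be the law of the messages. This is an *$(\varepsilon,\delta)$-SDHT scheme* if, for each $b$ and all $\mu,\mu'\in\mathcal H_b$, the detector outputs $b$ with probability at least $1-\varepsilon$ under $\mu$, and
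$$d_{\rm TV}(P^\mu_{Y^n},P^{\mu'}_{Y^n})\le\delta .$$

**Definition 3.** In a scheme with *correlated keys*, a dealer draws $(K_1,\dots,K_n)$ from a public distribution, independently of the samples. Client $i$ receives only $K_i$ and sends a function $Y_i$ of $(X_i,K_i)$. Private coins are counted as part of $K_i$. For a fixed set $T\subseteq[n]$ of clients who follow the protocol but collude with the server, the *view* is
$$\big(Y^n,\ (X_i,K_i)_{i\in T}\big).$$
We denote its law by $V_T^\mu$.

**Remark 1.** By rounding probabilities, any distribution on $M$ points is within distance $2^{-k}$ of a function of $\lceil\log M\rceil+k$ uniform bits. Hence a dealer whose output takes $2^{O(n)}$ values can be replaced by a uniform shared key of $O(n)$ bits. The added error is $2^{-an}$, for any desired constant $a$.

## III. Main Results

Our first result shows that every testable pair of classes can be tested securely with the shortest possible messages.

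**Theorem 1.** *Let $\mathcal H_0,\mathcal H_1$ be separated. There is $c>0$ such that, for all large $n$, there is a $(2^{-cn},2^{-cn})$-SDHT scheme in which each client sends one bit and the shared key has at most $(\log|\mathcal X|+4)n$ bits.*

A positive privacy error is unavoidable in general. The law of the messages is polynomial in $\mu$. If it is constant on an interval of Bernoulli distributions, it is constant on all of them.

Theorem 1 is a consequence of the following stronger statement. Write $\Delta_t(\mu,\mu')=d_{\rm TV}(\mu^{\otimes t},\mu'^{\otimes t})$.

**Theorem 2.** *Let $\mathcal H_0,\mathcal H_1$ be separated and let $\gamma\in(0,1)$. There are $c,\alpha>0$ such that, for all large $n$, there is a scheme with correlated keys with the following properties.*

1. *Each key takes at most $4(|\mathcal X|+1)$ values, each message is one bit, and the correctness error is at most $2^{-cn}$.*
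2. *For every $T$ of size $t\le\alpha n$ there is a simulator that, for every $\mu\in\mathcal H_b$, produces the view to within distance $2^{-cn}$. It is given $b$, the samples $(X_i)_{i\in T}$, and $S$ further independent samples from $\mu$. It chooses $S$ at random before seeing any sample, and $\mathbb E S\le\gamma t$.*

*Consequently, for $t\le \alpha n$ and all $\mu,\mu'$ in the same class,*
$$\Delta_t(\mu,\mu')\le d_{\rm TV}(V_T^\mu,V_T^{\mu'})\le3\Delta_t(\mu,\mu')+2^{1-cn}.\tag{1}$$

The lower bound in (1) holds for every scheme. For $t>\alpha n$, the distance between views is trivially at most $\Delta_n\le\lceil1/\alpha\rceil\Delta_t$. Thus the scheme is within a constant factor of optimal for coalitions of every size, up to the exponentially small term.

We next compare with centralized testing. Let
$$E_*=\min_{\mu\in\overline{\mathcal H}_0,\ \nu\in\overline{\mathcal H}_1}\min\{\mathrm{KL}(\mu\|\nu),\mathrm{KL}(\nu\|\mu)\}\in(0,\infty],$$
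where the bars denote closure.

**Theorem 3.** *Let $\mathcal H_0,\mathcal H_1$ be separated and let $0<E<E_*$. There are $B,c>0$ such that, for all large $n$, there is an $(\varepsilon_n^*+2^{-En},\,2^{-cn})$-SDHT scheme with at most $B$ bits per client and at most $Bn$ key bits.*

**Corollary 1.** *With $O(1)$ bits per client, $O(n)$ key bits and privacy error $2^{-\Omega(n)}$, every error exponent below the centralized one is achievable. If all distributions in $\overline{\mathcal H}_0\cup\overline{\mathcal H}_1$ have full support, then correctness error $(1+o(1))\varepsilon_n^*$ is achievable.*

Finally, a short entropy argument shows that the orders in Theorem 1 cannot be improved in general.

**Proposition 1.** *There is $c_0>0$ such that every $(\varepsilon,\delta)$-SDHT scheme for $\{\mathrm{Ber}(p):p\le0.3\}$ vs. $\{\mathrm{Ber}(p):p\ge0.7\}$, with $\varepsilon\le1/4$ and $L$ bits of total communication, satisfies*
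$$\min\{n,L\}\ge c_0\log(1/\varepsilon),\qquad\log|\mathcal K|\ge c_0\log(1/\varepsilon)-\delta L-1.$$

## IV. Proofs

### The Rotating Centers

Both constructions begin in the same way. Fix $m$ and a centralized test $D_0:\mathcal X^m\to\{0,1\}$ with error at most $1/4$. Put
$$\phi=\tfrac14+\tfrac12D_0,\qquad f(\mu)=\mathbb E\,\phi(X^m).$$
Then $f\in[\frac14,\frac38]$ on $\mathcal H_0$ and $f\in[\frac58,\frac34]$ on $\mathcal H_1$.

Let $d=2m$. For $x=(x',x'')\in\mathcal X^m\times\mathcal X^m$ and $\omega\in[0,1)$, define
$$g_\omega(x)=\tfrac12\big[1-(\phi(x')-\omega)(\phi(x'')-\omega)\big]\in[0,1].$$
The two halves of $X^d$ are independent, so
$$\mathbb E\,g_\omega(X^d)=\beta(\omega-f(\mu)),\qquad\text{where }\ \beta(v)=\tfrac12(1-v^2).\tag{2}$$
It is essential that (2) is exact, and that it depends on $\mu$ and $\omega$ only through the difference $\omega-f(\mu)$.

The dealer draws $\Theta$ uniformly from $[0,1)$. For each *slot* $s\in\{0,\dots,7\}$, define a center and a label by
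$$\omega_s=(\Theta+s/8)\bmod1,\qquad\lambda_s=\mathbf 1\{\omega_s\ge1/2\}.$$
Slot $s$ is *near* $\mu$ if $|\omega_s-f(\mu)|<1/8$, and *far* from $\mu$ otherwise. Put $\beta_0=\beta(1/8)$ and $\beta_1=\beta(1/16)$, so that $\beta_0<\beta_1$.

**Lemma 1.** *Let $\mu\in\mathcal H_b$, and let $v_s\in[-\frac12,\frac12)$ be congruent to $\omega_s-f(\mu)$ modulo 1.*

- *(a) The law of $(v_0,\dots,v_7)$ does not depend on $\mu$.*
- *(b) Slot $s$ is near if and only if $|v_s|<1/8$. In that case $\omega_s=f(\mu)+v_s$ and $\lambda_s=b$.*
- *(c) Every far slot has $0\le\beta(\omega_s-f(\mu))\le\beta_0$, and some near slot has $\beta(\omega_s-f(\mu))\ge\beta_1$.*

*Parts (b) and (c) hold for every value of $\Theta$.*

*Proof.* Part (a) holds because $\Theta-f(\mu)$ is uniform modulo 1.

If $|v_s|<1/8$, then $f(\mu)+v_s$ lies in $(\frac18,\frac12)$ when $b=0$, and in $(\frac12,\frac78)$ when $b=1$. It therefore equals $\omega_s$, and the label is $b$. Conversely, a near slot has $v_s=\omega_s-f(\mu)$. This proves (b).

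The $v_s$ are equally spaced modulo 1, so some $|v_s|\le1/16$. Part (c) follows because $\beta(v)$ decreases in $|v|$. ∎

### Proof of Theorems 1 and 2

We use the following coding lemma, which is proved in the Appendix.

**Lemma 2.** *Let $0<a_0<a_1<1$. There are $c',\alpha'>0$ such that, for all large $N$, there is a subgroup $\mathcal C$ of $\{\pm1\}^N$ with the following properties. Let $C$ be uniform on $\mathcal C$, and let $e$ be a vector of independent signs that is independent of $C$.*

- *(a) If $|\mathbb Ee_j|\le a_0$ for all but at most $\alpha'N$ indices $j$, then $Ce$ is within distance $2^{-c'N}$ of uniform on $\{\pm1\}^N$.*
- *(b) If the $e_j$ are identically distributed, then with probability at least $1-2^{-c'N}$, every $w\in\mathcal C\setminus\{C\}$ has $|\langle w,Ce\rangle|<a_1N$.*

**The scheme.** Set
$$\pi=\frac{\gamma}{2d},\quad\kappa=\pi|\mathcal X|^{-d},\quad a_0=\kappa\beta_0,\quad a_1=\kappa\frac{\beta_0+\beta_1}2,\quad N=\Big\lfloor\frac n{8d}\Big\rfloor,$$
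and take $\mathcal C$ from Lemma 2. Form disjoint groups of $d$ clients, indexed by $(s,j)\in\{0,\dots,7\}\times[N]$. Leftover clients have constant keys and messages.

The dealer draws $\Theta$ and independent uniform codewords $C_0,\dots,C_7\in\mathcal C$. It then treats each group $(s,j)$ independently, as follows.

1. With probability $\pi$ the group is *active*. The dealer then draws $\xi$ uniformly from $\mathcal X^d$, and a sign $\sigma$ with mean $(-1)^{\lambda_s}g_{\omega_s}(\xi)$. Otherwise the group is *idle*: $\xi=(\bot,\dots,\bot)$ for a symbol $\bot\notin\mathcal X$, and $\sigma$ is uniform.
2. The dealer draws signs $R_1,\dots,R_d$ uniformly subject to $\prod_iR_i=C_{s,j}\sigma$. It also draws independent uniform signs $R'_1,\dots,R'_d$.
3. The $i$th member of the group receives the key $(\xi_i,R_i,R_i')$.

The $i$th member sends $R_i$ if its sample equals $\xi_i$, and sends $R_i'$ otherwise.

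Let $Z_{s,j}$ be the product of the messages of group $(s,j)$, and let $Z_s=(Z_{s,j})_j$. The server finds a pair $(s,w)$, with $w\in\mathcal C$, that maximizes $|\langle w,Z_s\rangle|$. It outputs 0 if this inner product is positive, and 1 otherwise.

**The law of the messages.** If a group's samples equal $\xi$, its message vector is uniform among the vectors with product $C_{s,j}\sigma$. Otherwise its message vector is uniform on $\{\pm1\}^d$, because any proper subset of the $R_i$ consists of independent uniform signs. In both cases, the message vector is uniform given its product.

Write $Z_{s,j}=C_{s,j}e_{s,j}$. Given $\Theta$, the signs $e_{s,j}$ are independent of each other and of the codewords. By (2),
$$\mathbb E[e_{s,j}\mid\Theta]=\pi\sum_{\xi\in\mathcal X^d}|\mathcal X|^{-d}\mu^{\otimes d}(\xi)(-1)^{\lambda_s}g_{\omega_s}(\xi)=(-1)^{\lambda_s}\kappa\,\beta(\omega_s-f(\mu)).\tag{3}$$

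**Correctness.** Let $\mu\in\mathcal H_b$ and condition on $\Theta$. By Lemma 2(b) and Hoeffding's inequality, the following hold in all eight slots, except with probability $2^{-\Omega(n)}$:

- Every codeword $w\ne C_s$ has $|\langle w,Z_s\rangle|<a_1N$.
- The average $\langle C_s,Z_s\rangle/N=\frac1N\sum_je_{s,j}$ is within $\kappa(\beta_1-\beta_0)/4$ of (3).

By Lemma 1(c), some near slot then has $|\langle C_s,Z_s\rangle|>a_1N$, and no far slot does. So the maximizer is $(s,C_s)$ for a near slot $s$. Its inner product has the same sign as (3), which is $(-1)^b$ by Lemma 1(b).

**Reducing the view.** Take $\alpha=\alpha'/(16d)$, so that $t\le\alpha'N$ for large $n$. Call a group *touched* if it meets $T$. Define

- $\Xi$, the list of the strings $\xi$ of the touched groups;
- $X_*$, the samples of $T$ together with those of all members of active touched groups;
- $\tilde Z_{s,j}$, which equals $C_{s,j}\sigma$ for a touched group and $Z_{s,j}$ for an untouched group.

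The view can be generated from $(\Xi,X_*,\tilde Z)$ without knowing $\mu$. For an untouched group, draw the messages uniformly subject to having product $\tilde Z_{s,j}$. For a touched group, draw the $R_i$ uniformly subject to that product, draw the $R'_i$, and compute the messages. An idle group sends the $R_i'$ whatever its samples are, so $X_*$ contains every sample needed. It therefore suffices to simulate $(\Xi,X_*,\tilde Z)$.

The pair $(\Xi,X_*)$ is independent of $\Theta$. Given $(\Theta,\Xi,X_*)$, we have $\tilde Z_s=C_s\tilde e_s$, where the signs $\tilde e_{s,j}$ are independent of each other and of the codewords. Their means are
$$\begin{cases}(-1)^{\lambda_s}\kappa\beta(\omega_s-f(\mu))&\text{for an untouched group,}\\ 0&\text{for an idle touched group,}\\ (-1)^{\lambda_s}g_{\omega_s}(\xi)&\text{for an active touched group.}\end{cases}\tag{4}$$
In a far slot, all but at most $t$ of these means have absolute value at most $a_0$. By Lemma 2(a), replacing the words of all far slots by independent uniform words changes the joint law by at most $8\cdot2^{-c'N}$. We now simulate this modified law exactly.

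**The simulator.** The simulator draws $\Xi$ and requests $2d$ samples for each active touched group. Thus $\mathbb ES\le2d\pi t=\gamma t$. It uses at most $d$ of each group's requested samples to complete $X_*$, and reserves $d$ others as a pair $(U',U'')\in\mathcal X^m\times\mathcal X^m$.

Next it draws $(v_0,\dots,v_7)$ from the law in Lemma 1(a). If $|v_s|\ge1/8$, it takes $\tilde Z_s$ uniform. Otherwise it multiplies a uniform codeword by independently drawn signs. These have mean $(-1)^b\kappa\beta(v_s)$ for an untouched group and mean 0 for an idle touched group. For an active touched group with $\xi=(\xi',\xi'')$, the mean is
$$\frac{(-1)^b}2\Big[1-\big(\phi(\xi')-\phi(U')-v_s\big)\big(\phi(\xi'')-\phi(U'')-v_s\big)\Big].\tag{5}$$

Each of the two inner factors has absolute value at most $5/8$, so (5) is a valid mean for a sign. Averaging (5) over the independent strings $U',U''$ gives $(-1)^bg_{f(\mu)+v_s}(\xi)$. The reserved samples are independent across groups and are used nowhere else. By Lemma 1(b), the signs in the near slots therefore have exactly the law given by (4). This proves parts 1 and 2 of Theorem 2.

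**Proof of (1).** The lower bound holds because the view contains $t$ samples. If $t=0$, then $S=0$ and the simulator's output depends only on $b$.

For $t\ge1$, condition on the simulator's choice of $\Xi$, which determines $S$. Since $\Delta_k$ is nondecreasing and subadditive in $k$, the simulator's outputs under $\mu$ and $\mu'$ are within distance
$$\mathbb E\,\Delta_{t+S}\le\mathbb E\big\lceil1+S/t\big\rceil\,\Delta_t\le(2+\gamma)\Delta_t .$$
Adding the two simulation errors gives (1).

**Theorem 1.** Take $T=\emptyset$. The tuple of keys has at most $(4|\mathcal X|+4)^n$ values. Apply Remark 1 with $k=n$, give the resulting uniform key to every client, and decrease $c$ if necessary. As $|\mathcal X|\ge2$, the key has at most $(\log|\mathcal X|+4)n$ bits for large $n$. ∎

### Proof of Theorem 3

The slots alone give a small error exponent. To improve it, we let the clients also send their samples under a one-time pad. An *alarm* discloses the pad when the data are atypical. The alarm is exponentially rare, which preserves privacy. We design it so that, when it stays silent, a wrong decision essentially requires the empirical distribution to be close to the wrong class.

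We use the following standard PSM protocol. It is [7, Lemma 4], applied with the input group $\mathbb Z_{|\mathcal X|}^k$, and it goes back to [4], [5].

**Lemma 3 (private lookup).** *Suppose that $k$ clients with inputs $x_1,\dots,x_k\in\mathcal X$ share a table $F:\mathcal X^k\to\mathbb F_q$ and fresh randomness. They can each send one message so that the server can compute $F(x^k)$, and so that the law of the messages depends on $(F,x^k)$ only through $F(x^k)$. The lengths of the messages and of the randomness depend only on $k$, $|\mathcal X|$ and $q$.*

The next lemma is a large-alphabet counterpart of Lemma 2, and is also proved in the Appendix.

**Lemma 4.** *Let $0<\rho<\rho'<1$ and $\zeta=(\rho'-\rho)/4$. Let $q>2^{2/\zeta}$ be prime and let $N$ be large. There are a randomized encoding of secrets $u\in\mathbb F_q^{\lfloor\zeta N\rfloor}$ into words $C\in\mathbb F_q^N$, and a decoder, with the following properties. Fix $u$ and $\mathcal O\subseteq[N]$. Let $Z$ equal $C$ on $\mathcal O$ and consist of independent uniform symbols elsewhere.*

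- *(a) If $|\mathcal O|\le\rho N$, then $Z$ is uniform.*
- *(b) Except with probability $2^Nq^{1-\zeta N}$, the decoder returns $u$ or $\bot$. On the same event it returns $u$ if $|\mathcal O|\ge\rho'N$, and returns $\bot$ if $|\mathcal O|\le\rho N$.*

We combine these lemmas into a *gate* with thresholds $(\rho,\rho')$. Each position $j$ of a gate is *on* or *off*, according to a predicate of the samples of a bounded set of clients. The predicate may depend on the key. The dealer encodes the secret as $C$, draws uniform symbols $U_j$, and prepares a table equal to $C_j$ where the predicate holds and to $U_j$ elsewhere. By Lemma 3, the clients deliver the word $Z$ of Lemma 4 and nothing more, with $\mathcal O$ the set of on positions. Different gates and different lookups use independent randomness.

**The scheme.** We will choose constants $\eta\in(0,1/4)$, $M$ and $q$, in that order. Let $r$ be the largest even integer with $n':=8dMr\le n$. Divide $n'$ of the clients into $r$ *blocks*. Each block contains $M$ groups of $d$ clients for each of the eight slots.

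*Slot gates.* The dealer draws $\Theta$. For each group in slot $s$, it draws a table $\tau:\mathcal X^d\to\{0,1\}$ with independent entries $\tau(x)\sim\mathrm{Ber}(g_{\omega_s}(x))$. The group is on if $\tau$ equals 1 at its samples. By (2), given $\Theta$, groups are on independently, those in slot $s$ with probability $\beta(\omega_s-f(\mu))$.

Fix $\beta_0<\rho<\rho'<\beta_1$. Slot $s$ has a gate with these thresholds, with one position for each of its $Mr$ groups, and with secret $\lambda_s$.

*The alarm gate.* For block $i$, let $\psi_i\in[0,1]^{|\mathcal X|+8}$ list its empirical distribution and, for each slot, the fraction of its groups in that slot that are on. For a distribution $\nu$, put
$$\psi(\nu)=\big(\nu,\ (\beta(\omega_s-f(\nu)))_{s=0}^7\big).$$
Thus $\mathbb E[\psi_i\mid\Theta]=\psi(\mu)$.

There is an absolute constant $\Lambda$ such that, for all large even $r$, some 3-regular graph $([r],\mathcal E)$ satisfies
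$$\frac1r\sum_i\|z_i-\bar z\|^2\le\frac{\Lambda}{|\mathcal E|}\sum_{\{i,i'\}\in\mathcal E}\|z_i-z_{i'}\|^2\tag{6}$$
for all vectors $z_1,\dots,z_r$, where $\bar z$ is their average. This is the spectral gap property of cubic expanders [15].

Call an edge $\{i,i'\}$ *quiet* if there is a single $\nu\in\mathcal H_0\cup\mathcal H_1$ such that both $\psi_i$ and $\psi_{i'}$ are within distance $\eta$ of $\psi(\nu)$. Otherwise call it *loud*. Given $\Theta$ and the tables $\tau$, this is a predicate of the samples in two blocks.

The alarm gate has thresholds $(\eta^2,2\eta^2)$ and one position for each edge, which is on when the edge is loud. Its secret is an injective encoding of a uniform pad $P\in\mathbb Z_{|\mathcal X|}^n$. Identifying $\mathcal X$ with $\mathbb Z_{|\mathcal X|}$, each of the $n$ clients also sends $X_i+P_i$.

*The detector.* If the alarm gate returns a pad, the server removes it and applies an optimal centralized test. Otherwise the server outputs the label returned by the first slot gate that returns one. In all remaining cases it outputs 0.

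Each client takes part in at most four lookups of bounded size, so it sends $O(1)$ bits. The lookup tables, their randomness and the pad together take $2^{O(n)}$ values.

**Lemma 5.** *There is $L_0$, depending only on $|\mathcal X|$, with the following property. If fewer than $2\eta^2|\mathcal E|$ edges are loud, then the average $\bar\psi$ of the $\psi_i$ satisfies $\|\bar\psi-\psi(\nu)\|\le L_0\eta$ for some $\nu\in\mathcal H_0\cup\mathcal H_1$.*

*Proof.* We have $\|\psi_i-\psi_{i'}\|^2\le4\eta^2$ on quiet edges, and $\|\psi_i-\psi_{i'}\|^2\le|\mathcal X|+8$ on all edges. By (6), the average of $\|\psi_i-\bar\psi\|^2$ is at most $L_1^2\eta^2$, where $L_1^2=\Lambda(2|\mathcal X|+20)$.

By regularity, fewer than $2\eta^2r<r/2$ vertices lie only on loud edges. Hence some vertex $i$ on a quiet edge has $\|\psi_i-\bar\psi\|\le\sqrt2L_1\eta$. Take the $\nu$ that makes this edge quiet, and set $L_0=1+\sqrt2L_1$. ∎

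**Choice of constants.** Fix $E'\in(E,E_*)$. First choose $\eta$ so small that
$$L_0\eta<\min\{\rho-\beta_0,\ \beta_1-\rho'\},\tag{7}$$
and so that $\mathrm{KL}(\hat\mu\|\mu)\ge E'$ whenever $\mu$ is in one class and $\hat\mu$ is within distance $L_0\eta$ of the other. The second requirement can be met by compactness and the lower semicontinuity of $\mathrm{KL}$.

Next, using Chebyshev's inequality, choose $M$ so that for all $\mu$ and $\Theta$,
$$\mathbb P\big[\|\psi_i-\psi(\mu)\|>\eta\ \big|\ \Theta\big]\le\eta^2/4.\tag{8}$$

All nine gates now have length $\Theta(n)$. We can therefore choose a constant prime $q$ so large that Lemma 4 applies to every gate, the pad fits in the alarm's secret, and the nine exceptional probabilities in Lemma 4(b) sum to at most $2^{-E'n}$.

**Correctness.** Let $\mu\in\mathcal H_b$. Given $\Theta$, the pad, the tables $\tau$ and the samples, all secrets and on-sets are fixed, while the gates' randomness is still fresh. So Lemma 4(b) applies. Exclude its exceptional events.

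If the alarm returns the pad, the server errs only if the centralized test errs on $X^n$.

Otherwise fewer than $2\eta^2|\mathcal E|$ edges are loud, and Lemma 5 gives $\nu\in\mathcal H_{b'}$ for some $b'$. The last eight coordinates of $\bar\psi$ are the fractions of on positions in the slot gates. Apply Lemma 1(b,c) to $\nu$ and use (7). Every slot far from $\nu$ returns $\bot$, at least one slot near $\nu$ returns its label, and all slots near $\nu$ have label $b'$. The server therefore outputs $b'$.

If $b'\ne b$, then the empirical distribution of the $n'$ samples in the blocks is within $L_0\eta$ of the wrong class. By the method of types [16, Ch. 11], this has probability at most $(n+1)^{|\mathcal X|}2^{-E'n'}$. Since $n'=n-O(1)$, the total error is at most
$$\varepsilon_n^*+2^{-E'n+O(\log n)}.$$

**Privacy.** By Lemma 3, the messages can be generated from the padded samples, the alarm word and the eight slot words.

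Call block $i$ *atypical* if $\|\psi_i-\psi(\mu)\|>\eta$. Every loud edge has an atypical endpoint, so the fraction of loud edges is at most twice the fraction of atypical blocks. The blocks are independent given $\Theta$. By (8) and Hoeffding's inequality, at most $\eta^2|\mathcal E|$ edges are loud, except with probability $2^{-\Omega(n)}$.

Condition on $\Theta$, the tables $\tau$, the samples and the slot words, and suppose that at most this many edges are loud. By Lemma 4(a), the alarm word is uniform for every value of the pad. So the alarm word and the padded samples are jointly uniform. Up to distance $2^{-\Omega(n)}$, we may therefore replace them by uniform strings independent of the slot words.

Given $\Theta$, the slot words are independent. The law of word $s$ is determined by $\lambda_s$ and $\beta(\omega_s-f(\mu))$. In a far slot, each position is on with probability at most $\beta_0<\rho$. By Hoeffding's inequality and Lemma 4(a), its word is within $2^{-\Omega(n)}$ of uniform. In a near slot, Lemma 1(b) shows that the law of the word is determined by $b$ and $v_s$.

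By Lemma 1(a), the messages are thus within $2^{-\Omega(n)}$ of a law that depends only on $b$. Finally, Remark 1 replaces the dealer by a uniform key of $O(n)$ bits, with added error $O(2^{-E'n})$. Since $E'>E$, the theorem follows. ∎

### Proof of Corollary 1

If $E_*=\infty$, then $E$ in Theorem 3 can be arbitrarily large, which proves the first claim. Otherwise let $(\mu,\nu)$ attain $E_*$.

Passing to the closures of the classes does not change $\varepsilon_n^*$. Chernoff's theorem [16, Ch. 11] therefore gives
$$\varepsilon_n^*\ge2^{-n(E_{\rm C}+o(1))},$$
where $E_{\rm C}$ is the Chernoff information of $\mu$ and $\nu$. We always have $E_{\rm C}\le E_*$, so the centralized exponent is at most $E_*$. The first claim again follows from Theorem 3.

When $\mu$ and $\nu$ have full support, $E_{\rm C}$ is strictly smaller than both $\mathrm{KL}(\mu\|\nu)$ and $\mathrm{KL}(\nu\|\mu)$. Choosing $E\in(E_{\rm C},E_*)$ then gives $2^{-En}=o(\varepsilon_n^*)$. ∎

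### Proof of Proposition 1

Let $w_p^{i,k}$ be the law of $Y_i$ given $K=k$ under $\mathrm{Ber}(p)$. It is affine in $p$. Correctness, data processing and convexity give
$$\tfrac14\log(1/\varepsilon)\le(1-2\varepsilon)\log\frac{1-\varepsilon}{\varepsilon}\le\mathbb E_K\sum_i\mathrm{KL}\big(w^{i,K}_{0.3}\,\|\,w^{i,K}_{0.7}\big).\tag{9}$$
Each summand is at most $\mathrm{KL}(\mathrm{Ber}(0.3)\|\mathrm{Ber}(0.7))$, and it vanishes for a client with a one-letter message alphabet. This bounds $n$ and $L$.

Drop the superscripts, and put
$$\chi=\sum_{y:\,w_{1/2}(y)>0}\frac{(w_1(y)-w_0(y))^2}{w_{1/2}(y)}.$$
Since $w_{0.7}\ge0.6\,w_{1/2}$, we have $\mathrm{KL}(w_{0.3}\|w_{0.7})=O(\chi)$. Since $w_p\le2w_{1/2}$, the entropy satisfies $-\frac{d^2}{dp^2}H(w_p)\ge\chi/2$ on $(0,1)$. Hence
$$H(w_{0.2})-\tfrac12H(w_{0.1})-\tfrac12H(w_{0.3})=\Omega(\chi).$$
The messages are independent given $K$. Summing over $i$, averaging over $K$ and using (9), we obtain
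$$H_{0.2}(Y^n|K)-\tfrac12H_{0.1}(Y^n|K)-\tfrac12H_{0.3}(Y^n|K)\ge c_0\log(1/\varepsilon).$$

Each conditional entropy lies between $H_p(Y^n)-\log|\mathcal K|$ and $H_p(Y^n)$. By privacy and Fano's inequality, the three values $H_p(Y^n)$ differ by at most $\delta L+1$. The left side is therefore at most $\log|\mathcal K|+\delta L+1$. ∎

## V. Discussion and Future Work

Hiding a distribution is cheaper than hiding every input string. For any fixed pair of testable classes, privacy does not change the order of the sample or communication cost, even under collusion.

We have not optimized constants. The exponent in Theorems 1 and 2 decreases exponentially with the sample size $m$ of the initial test, and the detectors use exhaustive search. In Theorem 3, the privacy exponent is positive but may be much smaller than the correctness exponent, whereas the PSM reduction of [1] makes the two errors equal. We do not know whether both exponents can match the centralized one with linear communication.

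Theorem 2 treats a coalition that is fixed in advance and follows the protocol. It would be interesting to allow adaptive corruptions, and to decide whether the additional $\gamma t$ samples can be removed while keeping messages of constant length.

## Appendix

### Proof of Lemma 2

Let $I(a)=1-h((1+a)/2)$, which is strictly increasing on $[0,1]$. Choose $R$ and $\zeta>0$ with
$$I(a_0)+3\zeta<R<I(a_1)-\zeta,$$
and put $r=\lceil(1-R)N\rceil$. Let $\Phi:\{\pm1\}^N\to\{\pm1\}^r$ be a uniformly random homomorphism, and let $\mathcal C=\ker\Phi$. Two distinct words have the same image with probability $2^{-r}$.

We use the leftover hash lemma [17] in the following form. Suppose that, outside an event of probability $\epsilon$, a random word takes only values of probability at most $2^{-k}$. Then the distance of its image from uniform, averaged over $\Phi$, is at most $\epsilon+\frac12 2^{(r-k)/2}$.

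Let $\alpha'\le\min\{\zeta,1/2\}$. For $J\subseteq[N]$ of size $\lfloor\alpha'N\rfloor$, let $e^J$ have independent entries, with mean 1 on $J$ and mean $a_0$ elsewhere. By Hoeffding's inequality, outside an event of probability $2^{-c_1N}$, the value taken by $e^J$ has probability at most
$$2^{-((1-\alpha')(1-I(a_0))-\zeta)N}\le2^{-(1-R+\zeta)N}\le2^{1-r-\zeta N}.$$
Here $c_1>0$ depends only on $a_0$ and $\zeta$. Writing $\delta_J$ for the distance of $\Phi(e^J)$ from uniform, we obtain
$$\mathbb E_\Phi\delta_J\le2^{-c_1N}+2^{-\zeta N/2}.$$
There are at most $2^{h(\alpha')N}$ sets $J$. For small enough $\alpha'$, it follows that $\mathbb E_\Phi\sum_J\delta_J=2^{-\Omega(N)}$.

Among the words $e$ with exactly $k$ negative entries, let $p_k$ be the fraction for which some nonidentity $w\in\mathcal C$ has $|\langle w,e\rangle|\ge a_1N$. For a fixed $e$, at most $2\cdot2^{(1-I(a_1))N}$ words $w$ satisfy this inequality. Each nonidentity word belongs to $\mathcal C$ with probability $2^{-r}$. Thus $\mathbb E_\Phi p_k\le2^{1-\zeta N}$.

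We can therefore fix $\Phi$ such that
$$\sum_J\delta_J+\sum_{k=0}^Np_k\le2^{-c'N}$$
for some $c'>0$ and all large $N$.

Part (b) follows because $\langle w,Ce\rangle=\langle wC,e\rangle$, and an i.i.d. vector of signs is uniform given its number of negative entries.

For part (a), note that $\delta_J<1/2$ forces $\Phi$ to be onto. The word $Ce^J$ is uniform on the coset determined by $\Phi(e^J)$, so its distance from uniform is $\delta_J$. Given a vector $e$ as in (a), choose $J$ containing its exceptional indices. Then $e$ has the law of $e^Je'$, where $e'$ is an independent vector of independent signs, with means $\mathbb Ee_j$ on $J$ and $\mathbb Ee_j/a_0$ elsewhere. Multiplying by $e'$ cannot increase the distance from uniform. ∎

### Proof of Lemma 4

Put $k=\lceil(\rho+2\zeta)N\rceil$ and $\ell=\lceil(\rho+3\zeta)N\rceil$. Choose uniformly random matrices
$$A\in\mathbb F_q^{k\times\lfloor\zeta N\rfloor},\qquad G\in\mathbb F_q^{k\times N}.$$
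A uniform matrix whose dimensions differ by $j$ fails to have full rank with probability at most $q^{-j}$. By a union bound, both of the following hold, except with probability at most $2^{N+1}q^{1-\zeta N}<1$:

1. The columns of $A$, together with any $\lfloor\rho N\rfloor$ columns of $G$, are linearly independent.
2. Any $\ell$ columns of $G$ have rank $k$.

Fix such matrices. To encode $u$, draw a row vector $y$ uniformly subject to $yA=u$, and set $C=yG$. Property 1 gives part (a).

The decoder searches for $y'$ such that $y'G$ agrees with $Z$ on some set $Q$ of $\lceil\rho'N\rceil$ positions. It returns $y'A$ if it finds one, and $\bot$ otherwise.

If $|Q\cap\mathcal O|\ge\ell$, then property 2 forces $y'=y$. If $|Q\cap\mathcal O|<\ell$, choose a set $Q'$ of size $\ell$ with $Q\cap\mathcal O\subseteq Q'\subseteq Q$. The symbols of $Z$ on $Q'$ determine at most one candidate $y'$. The remaining $|Q|-\ell\ge\zeta N-1$ symbols on $Q$ are uniform and independent of those on $Q'$. They agree with the candidate with probability at most $q^{1-\zeta N}$.

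A union bound shows that, except with probability $2^Nq^{1-\zeta N}$, no set $Q$ of the second kind yields a candidate. The decoder then returns $u$ or $\bot$. If $|\mathcal O|\ge\rho'N$, then $y$ itself is a candidate, so the decoder returns $u$. If $|\mathcal O|\le\rho N$, then every $Q$ is of the second kind, so the decoder returns $\bot$. ∎
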